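# The Geometry of Instance-Optimal Density Estimation in the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, McMillan, Sivakumar and Talwar call a Wasserstein density estimator instance-optimal if it competes, on every distribution, with an estimator that is told the density up to a factor of two. Their competitive ratio grows with the size of the space, and polynomially with its dimension. We ask which property of a metric space actually determines this ratio. The answer is its average distortion $\kappa$ into the real line.

On every separable metric space the empirical measure has ratio $O(\kappa\log^3 n)$. On finite spaces a polynomial-time differentially private algorithm achieves the same ratio with logarithmic sample overhead. Conversely, any algorithm that outputs at most $e^{c\kappa}$ points has ratio $\Omega(\kappa)$. For $\ell_p^d$ we determine the trade-off between ratio and sample size for unrestricted algorithms: up to logarithmic factors, the best ratio with $n$ samples is $1+d^{1/\max(p,2)}n^{-1/d}$. Finally, the stronger two-point notion of instance optimality is achievable with ratio $n^{o(1)}$ exactly on spaces of Assouad dimension at most two.

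## 1 Introduction

Learning a distribution in the Wasserstein distance is expensive in the worst case, with error of order $n^{-1/d}$ in dimension $d$. Many distributions are far easier than this, and a good estimator should take advantage of that.

Feldman, McMillan, Sivakumar and Talwar [FMST24] made this requirement precise. On a distribution $P$, they compare an estimator with the best one that is promised a distribution whose density is within a factor of two of $P$'s. We call this promise the *hint*. On a finite metric space $X$ they give a private estimator with competitive ratio $(\log|X|\cdot\log n)^{O(1)}$. After discretizing $[0,1]^d$, this is polynomial in $d$ for every norm. On the line they also compete with a stronger benchmark, which is told that the distribution is one of two candidates.

These results leave open what makes the hint valuable in one space and not in another. Consider the uniform distribution $P$ on the unit sphere in $\mathbb R^d$. By concentration of measure, every distribution consistent with the hint lies within $O(d^{-1/2})$ of $P$, so the benchmark achieves this error without looking at any data. The empirical measure has constant error until $n$ is exponential in $d$.

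We show that, up to logarithmic factors, this is the only obstruction. If the hint alone is never much better than a single sample, then the hint together with $n$ samples is never much better than $n$ samples alone.

### 1.1 Our Results

Let $R_{k,\varepsilon}(P)$ be the minimax error of an $\varepsilon$-differentially private ($\varepsilon$-DP) estimator that has the hint and $k$ samples. Let $R_k(P)$ be the same quantity without privacy. Thus $R_k\le R_{k,\varepsilon}\le R_0$. Formal definitions are in Section 3.

For a distribution $\mu$ on a metric space $(X,\rho)$, write $\mu f=\int f\,d\mu$ and define
$$
s(\mu)=\sup_{f\ 1\text{-Lipschitz}}\mu|f-\mu f|,
\qquad
\kappa(X)=\sup_\mu\frac{\mathbb E_{x,y\sim\mu}\,\rho(x,y)}{s(\mu)} .
$$
The second supremum is over finitely supported $\mu$ other than point masses. We have $\kappa(X)\ge1$. Up to a factor of two, $\kappa(X)$ is Rabinovich's *average distortion* into the line [Rab03], maximized over weights on the points.

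**Theorem 1.1 (General metric spaces).** *Let $X$ be separable and let $\kappa=\kappa(X)$.*

*(a) For all $P$ and $n$, the empirical measure satisfies*
$$\mathbb E\,\mathcal W(\hat P_n,P)\le C\kappa\log^3(2n)\,R_n(P).$$

*(b) Suppose $X$ is finite, $\varepsilon\le1$ and $k\ge1/\varepsilon$. There is a polynomial-time $\varepsilon$-DP algorithm that uses $O(k\log|X|)$ samples and outputs a distribution with at most $16k$ atoms. For every $P$, with probability at least $3/4$, its error is at most $C\kappa\log^3(2k)\,R_{k,\varepsilon}(P)$.*

*(c) If $\kappa\ge C\log(2m)$, there is a distribution $P$ such that $\mathcal W(Q,P)\ge c\kappa R_0(P)>0$ for every $Q$ with at most $m$ atoms.*

*(d) With one sample, no algorithm has competitive ratio less than $\kappa$ against $R_1$.*

*If $\kappa=\infty$, then (c) and (d) hold with arbitrarily large numbers in place of $\kappa$.*

Parts (a) and (d) give a dichotomy. Either the empirical measure is instance-optimal up to $O(\log^3 n)$, or no estimator has a finite ratio at every sample size. By (c), the dependence on $\kappa$ is optimal for all algorithms that release a synthetic dataset of polynomial size, however many samples they use.

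The sample overhead in (b) cannot be removed at $k=\lceil1/\varepsilon\rceil$. Point masses must be recovered exactly, and the standard packing bound then requires $\Omega(\log|X|/\varepsilon)$ samples.

Always $\kappa=O(\log|X|)$, but $\kappa$ can be much smaller. It is $O(1)$ for planar graph metrics [Rab03] and $O(\log d)$ for $\ell_\infty^d$. For $\ell_\infty^d$ this improves the dimension dependence of the ratio in [FMST24] exponentially.

For $\ell_p^d$ we also handle arbitrary outputs and arbitrary sample overhead. Let $\alpha_p(n,k)$ be the infimum of all $\alpha$ such that some algorithm with $n$ samples has expected error at most $\alpha R_k(P)$ for every $P$ on $\ell_p^d$.

**Theorem 1.2 (Ratio versus sample size).** *Let $d\ge2$, $p\in[1,\infty]$ and $n\ge k\ge1$, and put $b=1+d^{1/\max(p,2)}\,n^{-1/d}$. Then*
$$
\frac{c\,b}{\sqrt{\log d}}\ \le\ \alpha_p(n,k)\ \le\ C\,b\,\log d\,\log^4(2k).
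$$
*The empirical measure attains the upper bound. The lower bound holds even against $R_0$, and hence against every private benchmark.*

The logarithmic factors do not involve $n$. In Euclidean space, with $\log k=d^{o(1)}$ and fixed $\delta\in(0,1/2)$, reaching ratio $d^{1/2-\delta}$ therefore takes $d^{(\delta+o(1))d}$ samples.

The last result concerns the two-point benchmark $T_n(P)$, which [FMST24] use only on the line.

**Theorem 1.3 (Two-point optimality).** *A separable metric space admits an estimator with expected error at most $n^{o(1)}T_n(P)$, uniformly in $P$, if and only if its Assouad dimension is at most $2$. In the plane, the empirical measure has ratio $O(\log^2(2n))$.*

We have not optimized the logarithms. For unrestricted outputs on a general space, our lower bound concerns only $n=1$, and we do not claim that it persists at larger sample sizes outside $\ell_p^d$.

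### 1.2 Techniques

**Upper Bounds:** We bound the error of both estimators by an integral, over scales, of the cost of partitioning the support of $P$. The benchmark, in turn, is bounded below by the cost of any family of well-separated sets. Average distortion connects the two. A piece of $P$ that is spread over distance $\Delta$ carries a Lipschitz function with deviation of order $\Delta/\kappa$, and a level set of this function splits the piece along a strip of little mass. Recursing gives a family that serves both as a partition and as a lower-bound construction. The estimators never compute this family.

**Lower Bounds:** Any distribution witnessing a large $\kappa$ can be conditioned so that it concentrates exponentially. It is then far from every distribution with few atoms. To defeat unrestricted algorithms on $\ell_p^d$, we need a large family of concentrated distributions. We take random Gaussian images of compact congruence quotients of products of hyperbolic planes. These manifolds have spectral gap proportional to their dimension at arbitrarily large volume. The gap makes the hint powerful, and the volume hides most of the image from the sample.

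## 2 Preliminaries

Spaces have at least two points, distributions have finite first moment, and balls are closed. The letters $c,C$ denote positive absolute constants unless stated otherwise. The Wasserstein distance is $\mathcal W(P,Q)=\sup_f(Pf-Qf)$, over $1$-Lipschitz $f$.

An algorithm is $\varepsilon$-DP if replacing one sample changes the probability of any event by a factor of at most $e^\varepsilon$. We take $\varepsilon\in(0,1]\cup\{\infty\}$, where $\infty$ means no constraint. We use the following form of Le Cam's method.

**Lemma 2.1.** *Suppose that one of the following holds:*
$$k\chi^2(Q'\|Q)\le\tfrac12,\qquad k\,\mathrm{TV}(Q,Q')\le\tfrac12,\qquad \varepsilon k\,\mathrm{TV}(Q,Q')\le\tfrac14 .$$
*Then, for every pseudometric loss $\lambda$ and every $\varepsilon$-DP algorithm with $k$ samples, the average of the risks at $Q$ and $Q'$ is at least $\lambda(Q,Q')/4$.*

*Proof.* By the triangle inequality, it suffices to show that the two output laws are within total variation $1/2$. In the first case this is Pinsker's inequality, and in the second it is subadditivity. In the third, change the law of one sample at a time. Each change moves the probability of an event by at most $(e^\varepsilon-1)\mathrm{TV}(Q,Q')\le2\varepsilon\,\mathrm{TV}(Q,Q')$. ∎

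## 3 On Instance Optimality

### 3.1 Local Estimation Rates

Let $\mathcal N(P)=\{Q: P/2\le Q\le 2P\}$. The two benchmarks of [FMST24], with error measured in expectation, are
$$
R_{k,\varepsilon}(P)=\inf_A\sup_{Q\in\mathcal N(P)}\mathbb E_{\mathbf x\sim Q^k}\mathcal W(A(\mathbf x),Q),
$$
$$
T_{k,\varepsilon}(P)=\sup_{Q\in\mathcal N(P)}\inf_A\max_{Q'\in\{P,Q\}}\mathbb E_{\mathbf x\sim Q'^k}\mathcal W(A(\mathbf x),Q').
$$
Here $A$ ranges over $\varepsilon$-DP algorithms, and we omit $\varepsilon=\infty$ from the notation. Clearly $T_{k,\varepsilon}\le R_{k,\varepsilon}$.

Our bounds for the empirical measure need only be proved for finitely supported $P$. Indeed, let $\pi:X\to X$ have finite range and satisfy $\mathbb E_P\,\rho(x,\pi x)\le\delta$. Replacing a point $y$ by a draw from $P(\cdot\mid\pi x=y)$ turns any $Q'\in\mathcal N(\pi P)$ into some $Q\in\mathcal N(P)$ with $\mathcal W(Q,Q')\le2\delta$. So passing from $P$ to $\pi P$ raises each benchmark by at most $2\delta$. It changes the expected empirical error by at most $2\delta$, and we may let $\delta\to0$.

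For $k\ge1$, define the *cost* of a set of mass $w$ to be
$$
g(w)=g_{k,\varepsilon}(w)=\min\Big\{w,\ \sqrt{w/k}+\frac1{\varepsilon k}\Big\}.
$$
This function is nondecreasing, concave and subadditive, and $g(w)=w$ for $w\le1/k$. Let
$$
\Lambda_{k,\varepsilon}(P)=\sup\ t\sum_{j=1}^J g(P(A_j)).
$$
The supremum is over $t>0$ and sets $A_0,\dots,A_J$ at pairwise distance at least $t$, of which $A_0$ is the heaviest. We write $R,T,\Lambda$ when the parameters are clear.

**Lemma 3.1.**

*(a) $R_0(P)\le s(P)$ and $g(1)s(P)\le CT$.*

*(b) If $f\ge0$ is $1$-Lipschitz and $P(f>0)\le1/(2k)$, then $Pf\le CT$.*

*(c) $\Lambda\le CR$. For families with $J=1$, we have $t\,g(P(A_1))\le CT$.*

*Proof.* (a) If $Q=uP\in\mathcal N(P)$, then $|u-1|\le1$. So $Qf-Pf=P[(u-1)(f-Pf)]\le s(P)$ for every $1$-Lipschitz $f$, and outputting $P$ proves the first claim.

For the second, let $v=\operatorname{sign}(f-Pf)$, $\theta=g(1)/8$ and $Q=(1+\theta(v-Pv))P$. Then $Qf-Pf=\theta P|f-Pf|$, while $\chi^2(Q\|P)\le\theta^2$ and $\mathrm{TV}(P,Q)\le\theta$. Since $\theta\le\frac14\max\{k^{-1/2},1/(\varepsilon k)\}$, Lemma 2.1 applies.

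(b) Let $U=\{f>0\}$ and $Q=(1+\frac12(\mathbf 1_U-P(U)))P$. Then $Qf-Pf\ge Pf/4$ and $k\,\mathrm{TV}(P,Q)\le1/4$. Apply Lemma 2.1.

(c) We pair up sets, as in [FMST24]. Order them so that their masses satisfy $w_0\ge w_1\ge\cdots$. For $2i+1\le J$, put $a_i=g(w_{2i+1})/8$. Given bits $\sigma_i\in\{0,1\}$, obtain $Q_\sigma\in\mathcal N(P)$ by moving mass $\sigma_ia_i$ from $A_{2i+1}$ to $A_{2i}$, rescaling $P$ on each set. Changing $\sigma_i$ from $0$ to $1$ gives total variation $a_i$ and $\chi^2$-divergence at most $2a_i^2/w_{2i+1}$. So Lemma 2.1 applies to each such pair.

The functions $f_i=(t/2-\rho(\cdot,A_{2i}))_+$ are positive on disjoint sets, so every sum $\sum\pm f_i$ is $2$-Lipschitz. Therefore, for any output $\hat Q$,
$$
2\,\mathcal W(\hat Q,Q_\sigma)\ge\sum_i|\hat Qf_i-Q_\sigma f_i|,
\qquad\text{where}\quad
Q_\sigma f_i=Pf_i+\sigma_ia_it/2 .
$$
Averaging over $\sigma$ gives $R\ge\sum_i a_it/16$. Finally, $\sum_{j\ge1}g(w_j)\le16\sum_ia_i$. When $J=1$, the construction uses only $P$ and one other distribution. ∎

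### 3.2 Average Distortion

The quantity $s(\mu)$ controls only first moments. The next lemma upgrades it to exponential concentration. The argument is an isoperimetric iteration in the style of [GM83], preceded by a peeling step like the one in [Ind01].

**Lemma 3.2.** *Let $\mu$ be finitely supported with $s=s(\mu)>0$. There is a set $S$ with $\mu(S)\ge3/4$ such that $P=\mu(\cdot\mid S)$ satisfies $s(P)\le3s$ and*
$$
P(|f-\mu f|\ge u)\le Ce^{-cu/s}
$$
*for all $1$-Lipschitz $f$ and all $u>0$. In particular, if $2\Delta=\mathbb E_{x,y\sim\mu}\rho(x,y)$, then every ball of radius $\Delta/2$ has $P$-mass at most $Ce^{-c\Delta/s}$.*

*Proof.* Let $t=16s$, and write $B^t$ for the closed $t$-neighborhood of $B$. No two sets of mass at least $1/8$ are at distance $t$ or more, since the distance function to one of them would give $s\ge t/8$.

Start with $S=\operatorname{supp}\mu$. As long as some $B\subseteq S$ has $0<\mu(B)\le1/8$ and $\mu(B^t\cap S)\le2\mu(B)$, remove $B^t$ from $S$. Suppose the total removed mass reaches $1/4$. When this first happens it is at most $1/2$. The sets $B$ used so far have total mass at least $1/8$, and they are at distance at least $t$ from $S$. This is impossible, so the process stops with $\mu(S)\ge3/4$.

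Now let $B_j=S\cap\{f>\mu f+8s+jt\}$. Markov's inequality gives $\mu(B_0)\le1/8$. Since $B_{j+1}^t\cap S\subseteq B_j$, the stopping rule gives $\mu(B_{j+1})\le\mu(B_j)/2$. Applying this to $\pm f$ proves the tail bound.

Also $P|f-Pf|\le2P|f-\mu f|\le3s$. For the last claim, take $f=\rho(\cdot,x_0)$, which has $\mu f\ge\Delta$ for every $x_0\in X$. ∎

**Corollary 3.3.**

*(a) Suppose that, for every $D$, each set of diameter at most $D$ is covered by $M$ sets of diameter at most $D/64$. Then $\kappa(X)\le C\log(2M)$.*

*(b) For $d\ge2$, we have $\kappa(\ell_p^d)\le C\sqrt d$ if $p\le2$, and $\kappa(\ell_p^d)\le C\min(p,\log d)\,d^{1/p}$ if $p>2$. In both cases $\kappa(\ell_p^d)\le C\sqrt d$.*

*Proof.* Use the notation of Lemma 3.2.

(a) By Markov's inequality, some ball of radius $16\Delta$ has $P$-mass at least $1/2$. It is covered by $M$ balls of radius $\Delta/2$, so $1/2\le CMe^{-c\Delta/s}$.

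(b) Center $\mu$ at its mean. For $p\le2$ and $\sigma\in\{\pm1\}^d$, the function $d^{1/p-1}\langle\sigma,x\rangle$ is $1$-Lipschitz. Averaging over $\sigma$ and using Khintchine's inequality,
$$s\ge cd^{1/p-1}\mathbb E_\mu\|x\|_2\ge cd^{-1/2}\mathbb E_\mu\|x\|_p .$$
For $p>2$, every coordinate has exponential tails at scale $s$ under $P$. So $\mathbb E_P\|x\|_p\le Cs\min(p,\log d)d^{1/p}$. As the norm is $1$-Lipschitz, its means under $P$ and $\mu$ differ by at most $4s/3$. In both cases, conclude using $\Delta\le\mathbb E_\mu\|x\|_p$. ∎

## 4 Additional Related Work

**Estimation in Wasserstein Distance:** The benchmarks, and the closest upper bounds, are those of [FMST24]. Bounding the empirical error through nested partitions and annuli is standard [FG15, WB19]. The use of a traveling salesman path for private release is from [BSV22]. Recent private algorithms adapt to intrinsic dimension [He26, ZAYA26]. Their guarantees are stated through the size of the support rather than against a benchmark with a hint.

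Baliga [Bal26] uses random fields to prove dimension-dependent lower bounds for learning strongly log-concave laws in $\mathcal W_2$. Such laws have $s(P)=O(1)$. However, the smooth class studied there can be learned to any fixed relative error with polynomially many samples, so it cannot yield Theorem 1.2.

**Metric Geometry:** Average distortion was introduced in [Rab03]; see [Nao21, SJ26] for later work. Turning a line embedding into a vertex cut follows [FHL08], and charging a cut to its smaller side is the usual analysis of expander decompositions [KVV04]. Khot and Naor [KN06] used quotients with large spectral gap as obstructions to embeddings, which motivated the construction in Section 6. We know of no earlier link between average distortion and instance-optimal estimation.

**Private Nets:** The first stage of our private algorithm builds a density net [CDG06]. Its privacy proof is the one-sided privacy and subsampling argument of [GKKMS24].

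## 5 Distribution Estimation on General Metric Spaces

### 5.1 Lower Bounds

*Proof of Theorem 1.1(c).* Choose $\mu$ with $2\Delta=\mathbb E\rho(x,y)\ge\kappa s(\mu)/2$, and take $P$ from Lemma 3.2. If $\kappa\ge C\log(2m)$, every ball of radius $\Delta/2$ has mass at most $1/(2m)$. So half of the mass of $P$ is farther than $\Delta/2$ from any given $m$ points, and $\mathcal W(Q,P)\ge\Delta/4$. By Lemma 3.1(a), $0<R_0(P)\le3s(\mu)$. ∎

*Proof of Theorem 1.1(d).* Since $R_1(\delta_x)=0$, an algorithm with finite ratio must output $\delta_x$ on input $x$. Its expected error on $\mu$ is then $\mathbb E\rho(x,y)$, while $R_1(\mu)\le s(\mu)$. ∎

### 5.2 The Target Estimation Rate

Let $\kappa<\infty$, and let $P$ be finitely supported and not a point mass. For $\Delta>0$, define
$$
h_{k,\varepsilon}(\Delta)=\min\sum_{j\ge1}g_{k,\varepsilon}(P(A_j)),
\qquad
\Phi_{k,\varepsilon}(P)=\int_0^\infty h_{k,\varepsilon}(\Delta)\,d\Delta .
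$$
The minimum is over partitions $A_0,A_1,\dots$ of the support into cells of diameter at most $\Delta$. We call $A_0$ the *free cell*, and we may assume that it is the heaviest. The function $h$ is nonincreasing and at most $1$. For a point mass, $\Phi=\Lambda=0$.

A cell of diameter less than $t$ meets at most one member of a $t$-separated family. By subadditivity of $g$, this gives $\Lambda\le\Phi$. The main result of this section is the following.

**Theorem 5.1.** $\Phi_{k,\varepsilon}(P)\le C\kappa\log^3(2k)\,R_{k,\varepsilon}(P)$.

We first show that only $O(\log 2k)$ scales matter. Choose $x_0$ with $r:=\mathbb E_P\,\rho(x,x_0)\le\kappa s(P)$, which is possible by averaging. Put
$$
S_\Delta=\{x\in\operatorname{supp}P:\rho(x,x_0)>\Delta/2\},\qquad q=4kr .
$$
Taking the complement of $S_\Delta$ as the free cell, and all other cells as singletons, gives $h(\Delta)\le P(S_\Delta)$.

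**Lemma 5.2.** *For all $\Delta>0$,*
$$
\Delta\,g(P(S_\Delta))\le C\kappa T,\qquad
q\le Ck^{3/2}\kappa T,\qquad
\int_q^\infty P(S_u)\,du\le CT .
$$
*Consequently,*
$$
\Phi\le C\kappa T+C\log(2k)\sup_{\kappa T\le\Delta\le q}\Delta\,h(\Delta).
$$

*Proof.* Lemma 3.1(a) gives $r\,g(1)\le C\kappa T$. This proves the first bound for $\Delta<8r$. It also proves the second, since $g(1)\ge k^{-1/2}$.

For $\Delta\ge8r$, the ball $B(x_0,2r)$ has mass at least $1/2$ and is at distance at least $\Delta/4$ from $S_\Delta$. The first bound then follows from Lemma 3.1(c) with $J=1$.

The third bound is Lemma 3.1(b) applied to $(\rho(\cdot,x_0)-q/2)_+$. For the last claim, split the integral defining $\Phi$ at $\kappa T$ and $q$. ∎

The next lemma applies the definition of $\kappa$ recursively, to pieces of $P$.

**Lemma 5.3.** *Let $S\subseteq\operatorname{supp}P$, $\Delta>0$ and $t=\Delta/(128\kappa\log_2(2k))$. There are subsets of $S$, at pairwise distance at least $t$ and of total mass at least $P(S)/4$, each of which has diameter at most $\Delta$ or mass at most $1/k$.*

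*Proof.* Put $\theta=1/(2\log_2(2k))$, so that $t=\theta\Delta/(64\kappa)$. Call a set *finished* if its mass is at most $1/k$, or if some ball of radius $\Delta/2$ contains at least half of its mass. Start with the single piece $S$.

Suppose a piece $B$ is unfinished, and let $\mu=P(\cdot\mid B)$. Then $\mathbb E_{x,y\sim\mu}\rho(x,y)\ge\Delta/4$, so some $1$-Lipschitz $f$ has $\mu|f-\mu f|\ge\Delta/(4\kappa)$. Shift $f$ to have median $0$. Then $\mu|f|\ge\Delta/(8\kappa)$, and after a change of sign, $\mu f_+\ge\Delta/(16\kappa)$. Hence
$$
\int_0^\infty\mu(f>u+t)\,du\ \ge\ \frac{\Delta}{16\kappa}-t\ \ge\ \frac{2t}{\theta},
\qquad
\int_0^\infty\mu(u<f\le u+t)\,du\ \le\ t .
$$
So there is a $u>0$ with $\mu(u<f\le u+t)<\theta\,\mu(f>u+t)$. Replace $B$ by
$$B'=B\cap\{f>u+t\}\quad\text{and}\quad B''=B\cap\{f\le u\}.$$
These sets are nonempty and at distance at least $t$. The discarded mass is at most $\theta P(B')$, and $P(B')\le P(B)/2$.

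The process terminates because $S$ is finite. Only pieces of mass greater than $1/k$ are split, so each point lies in at most $\log_2(2k)$ of the sets $B'$. The total discarded mass is therefore at most $\theta\log_2(2k)P(S)=P(S)/2$.

Finally, intersect each piece of mass greater than $1/k$ with a ball of radius $\Delta/2$ that contains at least half of its mass. ∎

*Proof of Theorem 5.1.* Fix $\Delta\le q$, and take the complement of $S_\Delta$ as the free cell. Apply Lemma 5.3 to $S_\Delta$, then to the part not yet covered, and so on. After $O(\log 2k)$ rounds, the uncovered mass is at most $k^{-3/2}$. Break the uncovered part into singletons. Do the same with every piece of mass at most $1/k$, which leaves its cost unchanged. All cells now have diameter at most $\Delta$.

The pieces from one round are $t$-separated. The heaviest costs at most $g(P(S_\Delta))$, and the others cost at most $\Lambda/t$ in total. By Lemmas 5.2 and 3.1(c),
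$$
\Delta\,h(\Delta)\le C\log(2k)\big(\kappa T+\kappa\log(2k)\Lambda\big)+qk^{-3/2}\le C\kappa\log^2(2k)\,R .
$$
The last claim of Lemma 5.2 completes the proof. ∎

### 5.3 The Empirical Measure

Theorem 1.1(a) follows from Theorem 5.1 and the next lemma.

**Lemma 5.4.** $\mathbb E\,\mathcal W(\hat P_n,P)\le C\,\Phi_{n,\infty}(P)$.

*Proof.* For $i_0\le i\le i_1$, let $\mathcal A_i$ attain $h(4^i)$. Choose the range so that $\mathcal A_{i_0}$ consists of singletons and $\mathcal A_{i_1}$ has one cell.

We build nested partitions $\mathcal B_i$, starting from $\mathcal B_{i_0}=\mathcal A_{i_0}$. For each nonempty $B\in\mathcal B_{i-1}$, draw a point from $P(\cdot\mid B)$, and assign $B$ to the cell of $\mathcal A_i$ containing that point. Let $A^*$ be the union of the sets assigned to $A$, and let $\mathcal B_i=\{A^*:A\in\mathcal A_i\}$. By induction, cells of $\mathcal B_i$ have diameter at most $4^i+2\cdot2\cdot4^{i-1}=2\cdot4^i$. Moreover $\mathbb EP(A^*)=P(A)$.

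Telescoping a Lipschitz function along representatives of the nested cells gives
$$
\mathcal W(\hat P_n,P)\le\sum_{i_0\le i<i_1}2\cdot4^{i+1}\sum_{A\in\mathcal A_i}|\hat P_n(A^*)-P(A^*)| .
$$
The term of the free cell is at most the sum of the other terms at its level. Each other term has expectation at most $2\,\mathbb Eg(P(A^*))\le2g(P(A))$, by concavity. So the expected error is at most $C\sum_i4^ih(4^i)\le C\Phi$. ∎

### 5.4 An $\varepsilon$-DP Estimation Algorithm

Let $X$ be finite and $\varepsilon k\ge1$. Put $L=\lceil C\log|X|\rceil$ and $\theta=1/(2\varepsilon k)$. The algorithm uses two disjoint batches of $32Lk$ samples each.

**Algorithm 1.**

1. Keep each sample of the first batch independently with probability $\varepsilon/4$. Let $N(x,u)$ be the number of kept samples in $B(x,u)$.
2. Process the pairs $(x,u)$, with $x\in X$ and $u\in\{\rho(x,y):y\in X\}$, in increasing order of $u$. Skip a pair if an accepted center lies within $4u$ of $x$. Otherwise accept $x$ as a center, with ball $B(x,u)$, with probability $\min\{1,2^{N(x,u)-2L}\}$.
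3. If there are no centers, or more than $16k$, output a fixed point mass. Otherwise order the centers along a path at most twice as long as their minimum spanning tree.
4. Move each sample of the second batch to its nearest center. Release the prefix sums of the resulting frequencies along the path, using the $\varepsilon$-DP binary tree mechanism [DNPR10, CSS11]. This defines a signed measure of total mass one.
5. Output the distribution on the centers that is nearest to this signed measure in the dual Lipschitz norm. This is a linear program.

Theorem 1.1(b) follows from Theorem 5.1, Lemma 3.1(c) and the next lemma.

**Lemma 5.5.** *Algorithm 1 is $\varepsilon$-DP. With probability at least $3/4$, its error is at most $C\big(\Phi_{k,\varepsilon}+\log^3(2k)\Lambda_{k,\varepsilon}\big)$.*

*Proof.* Two accepted pairs $(x,u)$ and $(x',u')$ satisfy $\rho(x,x')>4\max(u,u')$. Their balls are therefore disjoint and at distance at least $\rho(x,x')/2$.

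*Privacy.* Adding one point to the kept samples makes no rejection more likely. It affects at most one acceptance in any transcript, by a factor of at most $2$. Let $\nu$ be the law of the transcript when a given record is deleted. With the record present, the law lies between $(1-\varepsilon/4)\nu$ and $(1+\varepsilon/4)\nu$, whatever the record's value. The ratio of these bounds is at most $e^\varepsilon$. The second batch is used only in Step 4.

*The centers.* By Chernoff bounds and a union bound over at most $|X|^2$ balls, the following hold with probability at least $0.9$:

- Every ball of mass at least $\theta$ has $N\ge2L$.
- Every ball of mass less than $\theta/8$ has $N\le L$ and is not accepted.

Condition on this event. There are then between $1$ and $8/\theta\le16k$ centers. Let $u(x)$ be the least radius with $P(B(x,u(x)))\ge\theta$. The pair $(x,u(x))$ is either skipped or accepted, so there is a center within $4u(x)$ of $x$.

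Consider a partition attaining $h(\Delta)$. Points with $u(x)>\Delta$ lie in cells of mass less than $\theta$, and such cells have cost equal to their mass. If the free cell is one of them, then all cells are, and $h(\Delta)\ge1/2$. In either case $P(u(x)>\Delta)\le2h(\Delta)$. So the mean distance to the nearest center is at most $8\Phi$. With Lemma 5.4, the moved empirical measure is at expected distance at most $C\Phi$ from $P$.

*The noise.* List the centers in farthest-first order, and let $t_j$ be the distance from the $j$th center to the earlier ones. The balls of the first $j$ centers are $t_j/2$-separated, and each costs at least $\theta/8$. So $\Lambda\ge(j-1)t_j\theta/16$. The path in Step 3 therefore has length at most
$$2\sum_{j\ge2}t_j\le C\varepsilon k\log(2k)\Lambda .$$
Each prefix sum has expected absolute error at most $C\log^2(2k)/(\varepsilon k)$. By summation by parts, the expected dual Lipschitz norm of the noise is at most the product of these two bounds. Step 5 at most doubles it. Markov's inequality completes the proof. ∎

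## 6 Distribution Estimation on $\ell_p^d$

### 6.1 Lower Bound

We first construct the manifolds on which the hard distributions are based.

**Lemma 6.1.** *Let $m\ge2$ be a power of two and let $D\ge1$. There are a compact Riemannian manifold $M$ of dimension $2m$, with normalized volume $\mu$, and a smooth map $\Psi$ from $M$ to some Euclidean space $\mathbb R^N$, such that:*

1. *$\operatorname{Var}_\mu F\le\frac Cm\int|\nabla F|^2d\mu$ for all Lipschitz $F$.*
2. *$\Psi$ is $C$-Lipschitz, and $3/4\le|\Psi|^2\le1$.*
3. *$\int\langle\Psi,v\rangle^2d\mu\le|v|^2/D$ for all $v$.*
4. *For $\delta\le1$, the set $\Psi(M)$ has a $\delta$-net of size at most $Dm^{Cm}\delta^{-2m}$.*

We use the following published facts. Let $K$ be a totally real field of degree $m$ and discriminant $d_K$. Let $\mathcal O$ be a maximal order in a quaternion division algebra over $K$ that splits at all real places. Write $\mathbb H$ for the hyperbolic plane.

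**(F1)** The group $\mathcal O^1$ of norm-one elements is an irreducible cocompact lattice in $\mathrm{SL}_2(\mathbb R)^m$. By Shimizu's formula [Voi21, Chapters 38–39],
$$
\operatorname{vol}(\mathcal O^1\backslash\mathbb H^m)=2\pi^{-m}\zeta_K(2)\,d_K^{3/2}\prod_{\mathfrak p\text{ ramified in the algebra}}(N\mathfrak p-1).
$$

**(F2)** Let $\Gamma$ be a congruence subgroup of $\mathcal O^1$. Every nonconstant joint eigenfunction of the $m$ partial Laplacians on $\Gamma\backslash\mathbb H^m$ has all $m$ eigenvalues at least $3/16$. This is the Jacquet–Langlands correspondence [JL70] combined with the Gelbart–Jacquet bound [GJ78]; see [KS09] for an account and stronger bounds.

*Proof of Lemma 6.1.* Take $K=\mathbb Q(\cos(\pi/2m))$, which has degree $m$ and $d_K=2^{m-1}m^m$. Take the algebra ramified at exactly one prime above $2$ and one prime above $3$. Since $\zeta_K(2)\le\zeta(2)^m$, the volume in (F1) is at most $m^{Cm}$.

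For $j\ge1$, let $\Gamma_j=\mathcal O^1\cap(1+5^j\mathcal O)$. Each group in the chain $\mathcal O^1\supseteq\Gamma_1\supseteq\Gamma_2\supseteq\cdots$ has index at most $|\mathcal O/5\mathcal O|=5^{4m}$ in the preceding one.

If $\gamma=1+5^j\beta\in\Gamma_j$ with $\beta\neq0$, then $2-\operatorname{trd}\gamma=25^j\operatorname{nrd}\beta$. Here $\operatorname{nrd}\beta$ is a nonzero algebraic integer, so $|\operatorname{trd}\gamma|\ge25^j-2$ at some real place. In that factor, $\gamma$ moves every point by at least $2\log((25^j-2)/2)>4j$.

Thus $\Gamma_j$ acts freely, and products of discs of radius $2j$ embed in $\Gamma_j\backslash\mathbb H^m$. In particular, the volumes of these quotients tend to infinity. Let $M$ be the first one with volume at least $4^mD$. Then $\operatorname{vol}M\le Dm^{Cm}$.

The partial Laplacians commute and sum to the Laplacian of $M$. By (F2), its spectral gap is at least $3m/16$, which is property 1.

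Fix a smooth radial function $\psi_z$ on $\mathbb H$, centered at $z$, supported in the unit disc, and of unit $L^2$ norm. For $x\in M$, let $U_x$ be the embedded product of unit discs around $x$. Define $\Psi(x)\in L^2(M,\operatorname{vol})$ to be $\psi_{x_1}\otimes\cdots\otimes\psi_{x_m}$ on $U_x$ and zero elsewhere. This is a unit vector.

Since $\psi_z$ is orthogonal to its derivatives in $z$, the $m$ terms in a derivative of the tensor product are mutually orthogonal. So $\Psi$ is $C$-Lipschitz, with $C$ independent of $m$.

By Cauchy–Schwarz, $\langle\Psi(x),v\rangle^2\le\int_{U_x}v^2$. A unit disc has area less than $4$, so the average of the right side over $x$ is at most $4^m|v|^2/\operatorname{vol}M$. This is property 3.

A ball of radius $\delta/2$ in $M$ contains a product of discs of radius $\delta/(2\sqrt m)$, so its volume is at least $(\pi\delta^2/4m)^m$. Volume packing and the Lipschitz bound give property 4.

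Finally, project onto a finite-dimensional subspace that lies within $1/2$ of every point of the compact set $\Psi(M)$. This gives property 2 and preserves the others. ∎

*Proof of the lower bound in Theorem 1.2.* We first show that the ratio is at least $1/4$. An algorithm with finite ratio outputs $\delta_0$ when all samples equal $0$. Take $P=(1-w)\delta_0+w\delta_v$ with $w=1/(2n)$ and $\|v\|_p=1$. The expected error is at least $w/2$, while $R_0(P)\le2w$. So we may assume that $d$ is large and that $n\le d^d$.

Choose a power of two $m$ between $d/(16\log d)$ and $d/(8\log d)$. Apply Lemma 6.1 with $D=100n$. Let $G$ be a $d\times N$ matrix of independent standard Gaussians, and let $P_G$ be the law of $G\Psi(x)$ for $x\sim\mu$.

*The hint suffices.* If $f$ is $1$-Lipschitz for $\ell_2$, property 1 gives
$$
\operatorname{Var}_{P_G}f\le\frac Cm\int\|G\,d\Psi_x\|_{\rm op}^2\,d\mu(x).
$$
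The right side does not depend on $f$. Since $d\Psi_x$ has rank at most $2m$ and norm at most $C$, its expectation is at most $C(d+m)/m\le C\log d$. A $1$-Lipschitz function for $\ell_p$ is $d^{(1/p-1/2)_+}$-Lipschitz for $\ell_2$. So, with probability at least $0.9$ over $G$,
$$
R_0(P_G)\le s(P_G)\le Cd^{(1/p-1/2)_+}\sqrt{\log d}. \tag{1}
$$

*The samples do not suffice.* Let $\eta=c_0n^{-1/d}$ for a small constant $c_0$. Let $Z$ be an $(\eta/100)$-net of $\Psi(M)$ as in property 4, and let $z(x)\in Z$ be nearest to $\Psi(x)$. Our choice of $m$ and the assumption $n\le d^d$ give $m^{Cm}n^{2m/d}\le C^d$. Hence, for small enough $c_0$,
$$
|Z|\,(9\eta)^d\le(C\sqrt{c_0})^d\le0.01. \tag{2}
$$

Write the samples as $G\Psi(x_1),\dots,G\Psi(x_n)$. Let $\Pi$ be the orthogonal projection onto the span of the $\Psi(x_i)$, and put $Z'=\{z\in Z:|(I-\Pi)z|\ge1/4\}$. By property 3, $\int|\Pi\Psi|^2d\mu\le0.01$. So outside a set of $\mu$-measure $0.02$ we have $|(I-\Pi)\Psi(x)|\ge1/2$, and therefore $z(x)\in Z'$.

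Condition on the $x_i$, on $G\Pi$, and on the algorithm's coins. This fixes the output $\hat Q$, while $G(I-\Pi)$ remains an independent Gaussian matrix. For $z\in Z'$, the vector $Gz$ is conditionally Gaussian with covariance at least $I/16$, so its density is at most $1.6^d$. An $\ell_1$ ball of radius $\eta d$ has volume at most $(2e\eta)^d$. It therefore contains $Gz$ with conditional probability at most $(9\eta)^d$.

Consider the following function, which is $1$-Lipschitz for $\ell_1$:
$$
f(y)=\min\Big\{\eta d,\ \min_{z\in Z'}\|y-Gz\|_1\Big\}.
$$
By (2) and a union bound for each fixed $y$, we have $\mathbb E[\eta d-\hat Qf]\le0.01\,\eta d$. On the other hand,
$$
P_Gf\le0.02\,\eta d+\int\|G(\Psi(x)-z(x))\|_1\,d\mu(x),
$$
and the integral has unconditional expectation at most $0.01\,\eta d$. So the nonnegative variable $\eta d-\hat Qf+P_Gf$ has mean at most $0.04\,\eta d$. By Markov's inequality, $\hat Qf-P_Gf\ge\eta d/2$ with probability at least $0.92$. Since $\|\cdot\|_p\ge d^{1/p-1}\|\cdot\|_1$, on this event
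$$
\mathcal W(\hat Q,P_G)\ge\tfrac12\,\eta\,d^{1/p}. \tag{3}
$$

It follows that some $G$ satisfies (1) and makes (3) hold with probability at least $0.9$ over the samples and coins. Divide (3) by (1), and note that $1/p-(1/p-1/2)_+=1/\max(p,2)$. ∎

### 6.2 Upper Bound

*Proof of the upper bound in Theorem 1.2.* Here $\varepsilon=\infty$ and $\kappa=\kappa(\ell_p^d)$. By Lemma 5.4 and Corollary 3.3(b), it suffices to show that
$$
\Phi_n\le C\log^4(2k)\,(1+\kappa n^{-1/d})\,R_k .
$$
Theorem 5.1 gives $\Phi_n\le\Phi_k\le C\kappa\log^3(2k)R_k$. This suffices when $k>2^d$, because then $\kappa\le C\sqrt{\log k}$.

Assume $k\le2^d$, and set $\eta=5(k^3/n)^{1/(d+2)}$. If $\eta\ge1$, then $n^{-1/d}\ge c$, and the same bound suffices. So assume $\eta<1$.

A set of diameter $\Delta/\eta$ splits into at most $V=(5/\eta)^d$ sets of diameter $\Delta$. By the choice of $\eta$, we have $V/n\le\eta^2k^{-3}$. If the set has mass $w$, the total $g_n$-cost of its parts is at most $\min\{w,\sqrt{Vw/n}\}$, by Cauchy–Schwarz. This is at most $g_k(w)$, and also at most $\eta k^{-3/2}$. Split every cell of a partition attaining $h_k(\Delta/\eta)$, using the second bound for the free cell. This gives
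$$
h_n(\Delta)\le h_k(\Delta/\eta)+\eta k^{-3/2}.
$$
Integrate up to $q$, and use Lemma 5.2 at sample size $k$ for the rest:
$$
\Phi_n\le\eta\,\Phi_k+\eta k^{-3/2}q+CR_k\le C\log^3(2k)(1+\eta\kappa)R_k .
$$
If $n/k^3\le d^{d+2}$, then $\eta\le5d^{2/d}(k^3/n)^{1/d}\le Cn^{-1/d}$. Otherwise $\eta\le5/d$, so $\eta\kappa\le C$. ∎

## 7 Two-Point Instance Optimality

Call $a$ *admissible* for $X$ if there is a constant $C_a$ such that, for all $\Delta\le D$, every set of diameter at most $D$ is covered by at most $C_a(D/\Delta)^a$ sets of diameter at most $\Delta$. The *Assouad dimension* of $X$ is the infimum of the admissible exponents.

*Proof of Theorem 1.3.* **Lower bound.** Suppose the dimension exceeds $2$. Then some $a>2$ is not admissible. So, for arbitrarily large $n$, there is a $\Delta$-separated set of $n$ points with diameter $D\le\Delta n^{1/a}$. Let $U$ be uniform on it. Lemma 3.1(c) gives $R_n(U)\ge c\Delta$, so every estimator has expected error at least $c\Delta$ on some $P\in\mathcal N(U)$.

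Given any $Q\in\mathcal N(P)$ with $Q\ne P$, let $E=\{x:P(x)>Q(x)\}$. Choose whichever of $P$ and $Q$ gives $E$ a mass closer to its empirical frequency. By Markov's inequality, this test errs with probability at most $1/(\sqrt n\,\mathrm{TV}(P,Q))$. An error costs at most $D\,\mathrm{TV}(P,Q)$. Hence $T_n(P)\le D/\sqrt n$, and the ratio is at least $cn^{1/2-1/a}$.

**Upper bound.** Let $a\ge2$ be admissible. From here on, constants may depend on $a$ and $C_a$. Corollary 3.3(a) gives $\kappa\le C$. Use the notation of Section 5.2 with $k=n$ and $\varepsilon=\infty$, and fix $\Delta\in[\kappa T,q]$.

Take the complement of $S_\Delta$ as the free cell. For each $u=2^j\Delta\le q$ with $j\ge0$, split the annulus $S_u\setminus S_{2u}$ into at most $C(u/\Delta)^a$ cells of diameter at most $\Delta$. If the annulus has mass $w$, its cost is at most
$$
C\min\big\{w,\ (u/\Delta)^{a/2}\sqrt{w/n}\big\}\le C\,\frac u\Delta\,n^{1/2-1/a}\,g(w).
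$$
For $w\le1/n$ this inequality is immediate. For $w>1/n$ it follows from $\min(y,z)\le y^{1-2/a}z^{2/a}$.

Lemma 5.2 gives $u\,g(w)\le CT$, and it shows that there are $O(\log 2n)$ annuli. The remaining points lie in $S_q$. As singletons they cost at most $P(S_q)=g(P(S_q))\le CT/\Delta$. So $\Delta h(\Delta)\le Cn^{1/2-1/a}\log(2n)T$, and Lemma 5.2 gives
$$
\Phi_n(P)\le Cn^{1/2-1/a}\log^2(2n)\,T_n(P).
$$
Now apply Lemma 5.4. If the dimension is at most $2$, every $a>2$ is admissible, so the ratio is $n^{o(1)}$. In the plane, $a=2$ is itself admissible. ∎

The planar bound has a private counterpart. We have $g_{k,\varepsilon}\le2\varepsilon^{-1/2}g_{k,\infty}$ and $\Lambda\le\Phi$. By Lemma 5.5, on any finite subset of the plane Algorithm 1 has error $O(\varepsilon^{-1/2}\log^5(2k))\,T_k(P)$ with probability at least $3/4$.
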